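# The Critical Dimension of Sequential EMA Aggregation in Federated Learning Is 1/(1−δ)

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FL-EMA rule of FSLog merges $N$ client models through a sequential exponential moving average (EMA) with coefficient $\delta\in(0,1)$. One client always receives weight at least $1-\delta$, so the noise term in its analysis does not vanish as $N$ grows. We determine when choosing the client order removes this limitation, for equally weighted clients, smooth nonconvex losses, and fixed dimension $d\ge2$. If $d>1/(1-\delta)$, no ordering rule helps. For every constant step size in the usual stability range, some quadratic instance keeps the squared gradient norm at $\Omega(R^{-1/2})$ throughout $R$ rounds, uniformly in $N$. If $d\le1/(1-\delta)$, an order chosen from the current updates achieves $\tilde O((NR)^{-1/2})$ for large $R$, under bounded variance and bounded gradient dissimilarity. A bounded higher moment of the noise and the dissimilarity removes the logarithms. The main tool is a discounted Steinitz lemma: any $N$ zero-sum vectors in the unit ball of $\mathbb R^m$ have an order whose geometrically weighted sum is $\tilde O(1/N)$, provided that $\delta\ge m/(m+1)$. This threshold and the power of $N$ are both optimal.

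**Index Terms**—Client ordering, exponential moving average, federated learning, linear speedup, lower bound, Steinitz lemma.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N,\ d$ | Number of clients and model dimension. |
| $E,\ R,\ \eta$ | Local steps, rounds, and step size. |
| $\delta,\ \alpha$ | EMA coefficient and $\alpha=1-\delta$. |
| $w_k$ | Weight $\alpha\delta^k$ of position $k$, counted from the end. |

## I. INTRODUCTION

Federated averaging (FedAvg) [2] divides the gradient variance by the number of clients. For smooth nonconvex losses, this gives a leading convergence term of order $(NR)^{-1/2}$, known as linear speedup [3]. The log-diagnosis framework FSLog [1] follows FedAvg with a second pass, which folds the client models into the average one at a time. The noise term in its analysis is proportional to the sum $\Gamma$ of the squared aggregation weights, and $\Gamma\ge\alpha^2$ for every $N$.

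In FSLog, however, all client backbones are on the server before this pass starts. The server could inspect them and choose an order in which their errors cancel. We ask whether this freedom recovers the speedup. There are three obstacles.

1) *Dominant Weights:* A bounded number of clients carries most of the weight, so concentration of measure does not apply.
2) *No Repetition:* Classical geometric expansions reuse the same vectors indefinitely. Here each update is used once, and the updates may be very unevenly spread.
3) *State-Dependent Noise:* The noise distribution may react to earlier orders through the iterate.

Our contributions are as follows.

1) We prove a one-sided discounted Steinitz lemma with error $O((\log N)^{3d+4}/N)$ whenever $d\alpha\le1$, including the case of equality (Theorem 1).
2) For $d\alpha\le1$ and equal client weights, we obtain an ordering rule with linear speedup up to logarithms as $R\to\infty$. It uses only the three regularity assumptions of [1] (Theorem 2).
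3) For $d\alpha>1$ and constant $\eta\le1/(4LE)$, with $L$ the smoothness constant, we prove a lower bound independent of $N$ for all ordering rules (Theorem 3).

*Article Organization:* Section II reviews earlier work. Section III constructs and analyzes the ordering, and Section IV proves the lower bound. Section V applies the results to FSLog, and Section VI lists open questions. The geometric core is proved in the Appendix.

## II. RELATED WORKS

### A. Federated Aggregation

*1) Nonuniform Weights:* Wang et al. [4] showed that mismatched weights change the objective being optimized. The effective FL-EMA weights are computed in [1, Lemma 1]. ORDERS [5] assigns geometric weights by update norm. It is evaluated empirically and claims no unconditional convergence rate.

*2) Ordering and Feedback:* GraB [6] uses vector balancing to order equally weighted gradient steps. Our analysis borrows virtual iterates from error feedback [7] and a decaying error memory from [8]. Our lower bound uses perturbations orthogonal to the current state, a device from balancing games [9]. Orthogonal noise also appears in lower bounds for stochastic gradient descent [10].

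### B. Vector Rearrangement

*1) Without Repetition:* The Steinitz lemma orders zero-sum unit-ball vectors in $\mathbb R^m$ so that all prefix sums have norm at most $m$ [11]. A recent preprint gives $O(\sqrt m)$ in the Euclidean case [12]. Summation by parts then bounds the discounted sum by $O(\alpha\sqrt m)$, which does not decay with $N$.

*2) With Repetition:* If $\delta\ge m/(m+1)$, every point of a polytope in $\mathbb R^m$ is a discounted average of an infinite sequence of its vertices [13], [14, Prop. 2.4]. The underlying greedy step, which spends the largest barycentric coordinate, is also classical in repeated games [15], [16]. We start from that step.

**TABLE I.** Discounted sums of zero-sum unit-ball vectors in $\mathbb R^m$

| Source | Each vector used once | Condition | Norm of the sum |
|---|---|---|---|
| [12] with summation by parts | Yes | None | $O(\alpha\sqrt m)$ |
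| [13], [14] | No | $\delta\ge m/(m+1)$ | $0$ |
| Corollary 1 | Yes | $\delta\ge m/(m+1)$ | $\tilde O(1/N)$ |

In summary, the value $m/(m+1)$ is known when repetition is allowed. To our knowledge, the decaying bound without repetition and the dimension threshold for optimization are new.

## III. ORDERED FL-EMA FRAMEWORK

### A. Workflow

Let $N,d\ge2$ and $f=\frac1N\sum_uf_u$ on $\mathbb R^d$, with $f(W_0)-\inf f\le\Delta$. As in the analysis of [1], we study the shared parameters only. In round $r$, client $u$ takes $E$ stochastic gradient steps of size $\eta$ from $W_r$ and returns $W_r^u$. Samples are independent across clients and steps.

The server initializes its state at the mean $\bar W_r$. For each client in turn, it replaces the state by $\delta\cdot\text{state}+\alpha W_r^u$. List the clients as $u_0,\dots,u_{N-1}$, with $u_0$ processed last. Then

$$W_{r+1}=\bar W_r+z,\qquad z=\sum_{k=0}^{N-1}w_kv_{u_k},\qquad v_u=W_r^u-\bar W_r. \tag{1}$$

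The vectors $v_u$ sum to zero. An *ordering rule* chooses the list in each round and may use all current and past updates.

### B. One-Sided Discounted Rearrangement

In this subsection and the Appendix, implicit constants and the meaning of "large $N$" depend only on $d$ and $\delta$. Let $K=\Theta(\log N)$ be the least integer with $\delta^K\le N^{-3}$.

**Lemma 1 (Expansion Without Repetition):** Suppose $d\alpha\le1$. Let $h$ be the last coordinate vector of $\mathbb R^d$ and $H=\mathbb R_{\ge0}h$. For large $N$ there is an integer $2\le Q=O(K^{3d+4})$ with the following property.

Let $D=[-\tau,\tau]^d$ with $1/N\le\tau\le1$, let $t\in[-1,1]^d$, and let $(v_u)_{u\in U}$ be a finite family in $[-N,N]^d$. Assume that

$$t\in\operatorname{conv}\{v_u:u\in A\}+D+H\quad\text{for all }A\subseteq U\text{ with }|U\setminus A|\le Q. \tag{2}$$

Then there are distinct $u_0,\dots,u_{K-1}\in U$ with

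$$t-\sum_{k<K}w_kv_{u_k}\in\tfrac52D+H.$$

The proof is in the Appendix. For a sufficiently large constant $C_0=C_0(d,\delta)\ge1$, put

$$\varepsilon_N=\min\{1,\ C_0(1+\log N)^{3d+4}/N\}.$$

**Theorem 1 (One-Sided Discounted Steinitz Lemma):** Suppose $d\alpha\le1$. Let $v_1,\dots,v_N\in\mathbb R^d$ sum to zero, and let $b_1\ge b_2$ be their two largest norms. For every unit vector $h$, some order gives $z=\sum_kw_kv_{u_k}$ with

$$\langle z,h\rangle\le0,\qquad\|z-\langle z,h\rangle h\|\le\varepsilon_Nb_1,\qquad\|z\|\le b_2+\varepsilon_Nb_1. \tag{3}$$

*Proof:* If $\varepsilon_N=1$, sort by increasing $\langle v_u,h\rangle$ and use Chebyshev's sum inequality. By the choice of $C_0$, we may therefore assume that $N$ is large. We may also assume $b_1>0$.

*Step 1 (Normalization):* Take $h$ as the last coordinate vector. Call that coordinate the height and the others horizontal. Divide the horizontal coordinates by $10b_1$, and scale the heights so that their minimum is $-1$. If all heights vanish, first replace them by any nonzero zero-sum sequence. All vectors now lie in $[-N,N]^d$.

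Put $\tau=8Q/N$. After deleting at most $3Q$ vectors, the mean of the rest has height at most $3Q/(N-3Q)\le\tau/2$ and horizontal norm at most $\tau/20$. Call a vector *low* if its height is at most $-1/2$. Let $u^*$ index an originally longest vector.

Whenever Lemma 1 applies, we complete its list arbitrarily. Positions $k\ge K$ have total weight at most $N^{-3}$, so

$$z\in t+3D-H. \tag{4}$$

*Step 2 (At Least $Q+2$ Low Vectors):* Let $U$ omit only $u^*$, and take $t=-3\tau h$. Every set $A$ in (2) contains a low vector. Mix that vector, with weight $7\tau$, into the mean of $A$. The mixture has height at most $-3\tau$ and horizontal norm at most $\tau$, so (2) holds. By (4), $z$ has nonpositive height and horizontal norm $O(\tau)$.

*Step 3 (At Most $Q+1$ Low Vectors):* Let $U$ omit $u^*$ and all low vectors, and take $t=0$. Each $A$ omits at most $2Q+2\le3Q$ vectors, so its mean verifies (2). By (4), $z$ has height at most $3\tau$.

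Choose $k<K$ with $8\tau\le w_k<8\tau/\delta$. The vector at position $k$ is not low. Exchange it with a vector of height $-1$, which occupies a position at least $K$. The height of $z$ drops by at least $(8\tau-N^{-3})/2\ge3\tau$, and its horizontal norm stays $O(\tau)$.

*Step 4 (Rescaling):* Undoing the scaling gives the first two claims of (3). In both cases $u^*$ has weight $O(\tau)$, which gives the third. ∎

**Corollary 1 (Sharp Threshold for Rearrangement):** Consider zero-sum families of $N$ vectors in the unit ball of $\mathbb R^m$, with $m\ge1$ and $\delta$ fixed.

1) If $\delta\ge m/(m+1)$, some order gives $\|z\|=O((\log N)^{3m+7}/N)$.
2) If $\delta<m/(m+1)$ and $m+1$ divides $N$, some family has $\|z\|\ge\alpha-\delta/m>0$ in every order.
3) For infinitely many $N$, some family has $\|z\|=\Omega(1/N)$ in every order.

*Proof:* For 1), apply Theorem 1 in $\mathbb R^{m+1}$ with $h\perp\mathbb R^m$.

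For 2), take equally many copies of the unit vertices of a centered regular simplex. Distinct vertices have inner product $-1/m$, so $\langle z,v_{u_0}\rangle\ge\alpha-\delta/m$.

For 3), take the scalar $1$ and $N-1$ copies of $-1/(N-1)$. If $1$ is at position $k$, then $z=(Nw_k-1+\delta^N)/(N-1)$. Let $N$ be the integer nearest to $1/(\alpha\delta^{n+1/2})$ for large $n$. Then all the numbers $Nw_k$ are bounded away from $1$. ∎

### C. Error-Feedback Ordering

Theorem 1 makes the error small in $d-1$ directions and controls only its sign in the remaining one. The server uses that sign to oppose its accumulated error.

**Algorithm 1 (Server Procedure):** Set $s=\eta EL$ and $e_0=0$. In round $r$:

1. Put $h=e_r/\|e_r\|$, or a fixed unit vector if $e_r=0$.
2. Run (1) in the lexicographically first order satisfying (3).
3. Set $e_{r+1}=(1-s)e_r+z$.

The memory $e_r$ affects the model only through the order.

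### D. Theoretical Convergence Analysis

We use the regularity conditions of [1].

**Assumption 1 (Smoothness):** Each $\nabla f_u$ is $L$-Lipschitz.

**Assumption 2 (Variance):** Each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Dissimilarity):** For all $W$, $\frac1N\sum_u\|\nabla f_u(W)-\nabla f(W)\|^2\le\zeta^2$.

Write

$$S^2=\zeta^2+\frac{\sigma^2}E,\qquad G_r=\|\nabla f(W_r)\|^2,\qquad\bar G=\frac1R\sum_{r<R}\mathbb EG_r.$$

Let $\mathbb E_r$ denote expectation given the history before round $r$. Decompose

$$W_r^u=W_r-\eta E\,(\nabla f(W_r)+Y_u+Z_u).$$

Here $Y_u$ is $\nabla f_u(W_r)-\nabla f(W_r)$ plus the average of the client's $E$ noise vectors. The term $Z_u$ is the average of $\nabla f_u(W_r^{u,j})-\nabla f_u(W_r)$ over its local iterates $W_r^{u,j}$, $0\le j<E$.

The $Y_u$ are conditionally independent, and $\sum_u\mathbb E_r\|Y_u\|^2\le NS^2$. Their mean $\bar Y$ is centered and has variance at most $\sigma^2/(NE)$.

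**Definition 1 (Largest Deviation):** Let $M^2$ be any deterministic bound on $\mathbb E_r\max_u\|Y_u\|^2$ valid in all rounds. The choice $M^2=NS^2$ is always allowed.

**Lemma 2 (Local Drift):** If $s\le1/2$, then $\frac1N\sum_u\mathbb E_r\|Z_u\|^2\le8s^2(G_r+S^2)$.

*Proof:* Let $a_u=L\max_{j<E}(\mathbb E_r\|W_r^{u,j}-W_r\|^2)^{1/2}$. Minkowski's inequality and the orthogonality of the noise increments give

$$a_u\le s\big(\|\nabla f_u(W_r)\|+a_u+\sigma/\sqrt E\big).$$

Hence $\mathbb E_r\|Z_u\|^2\le a_u^2\le8s^2(\|\nabla f_u(W_r)\|^2+\sigma^2/E)$. Average over $u$ and use Assumption 3. ∎

**Theorem 2 (Convergence up to the Critical Dimension):** Suppose $d\alpha\le1$ and Assumptions 1–3 hold. There are absolute constants $c,C>0$ such that, for $s=\eta EL\le c/N$, Algorithm 1 satisfies

$$\bar G\le C\left[\frac{L\Delta}{sR}+s\nu+s^{3/2}NS^2\right],\qquad\nu=\frac{\sigma^2}{NE}+\varepsilon_N^2M^2. \tag{5}$$

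*Proof:* Rescale so that $L=1$. Below, $C$ denotes absolute constants.

*Step 1 (One-Round Error):* The components of $(1-s)e_r$ and $z$ along $h$ have opposite signs. By (3),

$$\begin{aligned}\|e_{r+1}\|^2&\le\max\{(1-s)\|e_r\|^2,\ \|z\|^2\}+\varepsilon_N^2b_1^2\\&\le\max\{(1-s)\|e_r\|^2,\ 2b_2^2\}+3\varepsilon_N^2b_1^2.\end{aligned}$$

Let $Y_{(1)}\ge Y_{(2)}$ be the two largest values of $\|Y_u\|$, and let $Z_{(1)}=\max_u\|Z_u\|$. Then

$$b_1\le2s(Y_{(1)}+Z_{(1)}),\qquad b_2\le s(2Y_{(2)}+Y_{(1)}/N+2Z_{(1)}).$$

Since $1/N\le\varepsilon_N\le1$,

$$\|e_{r+1}\|^2\le\max\{(1-s)\|e_r\|^2,\ Cs^2Y_{(2)}^2\}+Cs^2(\varepsilon_N^2Y_{(1)}^2+Z_{(1)}^2). \tag{6}$$

*Step 2 (Accumulated Error):* Independence gives the second-largest deviation a finite fourth moment:

$$\mathbb E_rY_{(2)}^4\le\sum_{u\ne u'}\mathbb E_r\|Y_u\|^2\,\mathbb E_r\|Y_{u'}\|^2\le N^2S^4.$$

Put $T=s^{3/2}NS^2$ and $\psi_r=(\|e_r\|^2-T)_+$. If $S>0$, apply $(x-T)_+\le x^2/T$ to the $Y_{(2)}$ term in (6). If $S=0$, that term vanishes. With Lemma 2,

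$$\mathbb E_r\psi_{r+1}\le(1-s)\psi_r+C\big[s^{5/2}NS^2+s^2\varepsilon_N^2M^2+Ns^4(G_r+S^2)\big].$$

Summing from $\psi_0=0$ and using $\|e_r\|^2\le T+\psi_r$ yields

$$\bar e:=\frac1R\sum_{r<R}\mathbb E\|e_r\|^2\le C\big[s^{3/2}NS^2+s\varepsilon_N^2M^2+Ns^3\bar G\big]. \tag{7}$$

*Step 3 (Virtual Descent):* Let $V_r=W_r-e_r$. The vector $z$ cancels in its update:

$$V_{r+1}=V_r-s(\nabla f(V_r)+\bar Y+\chi_r),$$

where $\chi_r=\bar Z+\nabla f(W_r)-\nabla f(V_r)-e_r$ and $\bar Z$ is the mean of the $Z_u$. Thus $\|\chi_r\|\le\|\bar Z\|+2\|e_r\|$. For $s\le1/6$, smoothness and Young's inequality give

$$\mathbb E_rf(V_{r+1})\le f(V_r)-\frac s4\|\nabla f(V_r)\|^2+s\,\mathbb E_r\|\chi_r\|^2+\frac{3s^2\sigma^2}{2NE}.$$

*Step 4 (Summation):* Sum over $r$, and use Lemma 2 and $G_r\le2\|\nabla f(V_r)\|^2+2\|e_r\|^2$. This gives

$$\bar G\le C\left[\frac\Delta{sR}+\frac{s\sigma^2}{NE}+s^2(\bar G+S^2)+\bar e\right].$$

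Insert (7). All second moments are finite, so the terms containing $\bar G$ can be absorbed when $s\le c/N$. ∎

**Corollary 2 (Recovered Speedup):** Assume $\nu>0$ and take $s=\sqrt{L\Delta/(\nu R)}$. For all sufficiently large $R$, depending on $N$ and the other parameters,

$$\bar G\le C\sqrt{L\Delta\nu/R}.$$

Under Assumptions 1–3 alone, $\nu=O(S^2(\log N)^{6d+8}/N)$. Suppose also that, for some $q>2$, the $q$th noise moments and $\frac1N\sum_u\|\nabla f_u-\nabla f\|^q$ are bounded uniformly in $W$ and $N$. Then

$$\nu=\frac{\sigma^2}{NE}+o(1/N),$$

whose leading term is the noise coefficient of FedAvg.

*Proof:* The last term of (5) is $O(R^{-3/4})$. For the first estimate, take $M^2=NS^2$. For the second, Minkowski's inequality bounds $\sum_u\mathbb E_r\|Y_u\|^q$ by $O(N)$, so one can take $M^2=O(N^{2/q})$. ∎

## IV. LOWER BOUND

### A. Failure of Every Ordering Rule

**Theorem 3 (No Speedup Above the Critical Dimension):** Suppose $d\alpha>1$, and put $\kappa=(d\alpha-1)/(d-1)$. Fix any $N,E,R$, any $L,\Delta,\sigma>0$, and any $0<\eta\le1/(4LE)$. There is an instance satisfying Assumptions 1–3, with identical convex quadratic losses and noise of norm at most $\sigma$, such that

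$$\min_{0\le r\le R}G_r\ge\min\left\{\frac{L\Delta}2,\ \frac\kappa{6E}\sqrt{\frac{L\Delta\sigma^2}R}\right\} \tag{8}$$

for every sequence of orders and every realization of the noise.

*Proof:* Let $f_u(W)=\frac\lambda2\|W\|^2$, with $0<\lambda\le L$ chosen below, and put $\theta=1-\eta\lambda$.

*Step 1 (Tangential Simplex Noise):* For $W\ne0$, choose unit vectors $s_1(W),\dots,s_d(W)$ forming a centered regular simplex in $W^\perp$. Their pairwise inner products are $-1/(d-1)$. For now, let the noise be $\sigma s_i(W)$ with $i$ uniform in the first local step, and zero in later steps. Then

$$W_{r+1}=\theta^EW_r-\theta^{E-1}\eta\sigma\bar s,$$

where $\bar s$ is a convex combination of the $s_i(W_r)$. The vertex $s_i$ drawn by the last client has weight at least $\alpha$. Hence

$$\|\bar s\|\ge\langle\bar s,s_i\rangle\ge\alpha-\frac\delta{d-1}=\kappa.$$

Since $\bar s\perp W_r$ and $\theta^{2E}\ge1-2\eta\lambda E\ge1/2$,

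$$G_{r+1}\ge(1-2\eta\lambda E)G_r+\tfrac12(\eta\lambda\sigma\kappa)^2. \tag{9}$$

*Step 2 (A Time-Independent Oracle):* After $n=rE+j$ local steps, with $0\le j<E$, every reachable squared norm lies in $\theta^{2n}\|W_0\|^2+F_n$. Here $F_n$ is a finite set independent of $W_0$. For all but countably many values of $\|W_0\|$, these translated sets are pairwise disjoint.

Choose such a $W_0$ with $f(W_0)\in[\Delta/2,\Delta]$. Switch the noise on exactly at the squared norms belonging to multiples $n$ of $E$. The resulting oracle depends only on the query point and generates the process of Step 1. Moreover, $G_0\ge\lambda\Delta$.

*Step 3 (Choice of Curvature):* With $\lambda=L$, induction in (9) gives

$$G_r\ge\min\{L\Delta,\ \eta L\sigma^2\kappa^2/(4E)\}.$$

With $\lambda=\min\{L,1/(4\eta ER)\}$, it gives, for $r\le R$,

$$G_r\ge G_0/2\ge\min\{L\Delta/2,\ \Delta/(8\eta ER)\}.$$

The two $\eta$-dependent quantities have product $\kappa^2L\Delta\sigma^2/(32E^2R)$. Choosing the instance with the larger one proves (8). ∎

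### B. The Threshold

Fix $d\ge2$, $\delta$, $E$, $\zeta$, and $L,\Delta,\sigma>0$. Define

$$\mathcal A_N=\limsup_{R\to\infty}\ \sqrt R\ \inf_{\eta,\ \text{rule}}\ \sup_{\text{instance}}\bar G.$$

The infimum is over constant step sizes $\eta\le1/(4LE)$ and all ordering rules. The supremum is over equally weighted instances satisfying Assumptions 1–3. Corollary 2 and Theorem 3 give the following dichotomy.

**Corollary 3 (Critical Dimension):** If $d\le1/(1-\delta)$, then $\mathcal A_N=O((\log N)^{3d+4}/\sqrt N)$. Otherwise, $\mathcal A_N\ge\kappa\sigma\sqrt{L\Delta}/(6E)$ for every $N$.

*Remark 1 (Adaptive Step Sizes):* Take $E=1$ and $\lambda=L$, with simplex noise at every $W\ne0$. For any common step size $\eta_r$, even one chosen after seeing the noise,

$$G_{r+1}\ge(1-\eta_rL)^2G_r+(\eta_rL\kappa\sigma)^2\ge\big(G_r^{-1}+(\kappa\sigma)^{-2}\big)^{-1}.$$

Thus $G_R\ge(G_0^{-1}+R/(\kappa\sigma)^2)^{-1}$ for every $N$. On the same instance, FedAvg with $\eta_r=1/(L(r+1))$ averages all the noise vectors and has $\mathbb EG_R\le\sigma^2/(NR)$.

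*Remark 2 (Other Weight Profiles):* The proof of Theorem 3 applies to any fixed profile of convex weights whose largest entry is at least some $\alpha>1/d$. In sufficiently high dimension, this includes the geometric weights of [5], however the clients are ranked.

## V. CASE STUDY

*1) The Coefficient of FSLog:* The experiments in [1] use $\delta=0.8$, for which the critical dimension is exactly five. In dimension six, (8) holds with $\kappa=0.04$, and $\kappa\to0.2$ as $d$ grows. A backbone with $d$ parameters needs $\delta\ge1-1/d$ for an unbounded worst-case speedup. These statements concern many clients and do not contradict the five-client experiments of [1].

*2) A Fixed Order:* We have not used [1, Theorem 1], because it does not hold as stated. Fix an order, with nonuniform effective weights $\gamma_u$. Choose $c_u$ with $\sum_uc_u=0$ and $\sum_u\gamma_uc_u=1/2$. In one dimension, take

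$$f_u(W)=\sqrt{1+W^2}-c_uW,\qquad\sigma=0,\qquad E=1.$$

All constants of that theorem are finite. Yet $W_0=1/\sqrt3$ is a fixed point for every $\eta$, with $G_r=1/4$. This is the objective inconsistency of [4].

## VI. CONCLUSION AND FUTURE PROSPECTS

For equally weighted clients and constant step sizes, ordering gives FL-EMA an unbounded worst-case speedup exactly when $d\le1/(1-\delta)$. In that range the speedup is linear up to logarithms.

The positive result is asymptotic. Its logarithmic exponent is large, and we make no efficiency claim for finding the order. We leave open whether the logarithms in Theorem 1 are necessary, the sharp dependence on $E$, and the extension to unequal client weights.

## APPENDIX: PROOF OF LEMMA 1

The aim is to give each useful vector many close substitutes, so that a greedy expansion can avoid repetition. Closeness is measured with bodies resembling Macbeath regions [17]. The volume-based pruning is in the spirit of outlier removal [18].

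We use two classical facts.

- If $O\subset\mathbb R^n$ is a convex body with centroid $o$, then $-(O-o)\subseteq n(O-o)$ (Minkowski–Radon).
- Any finite multiset in an affine space of dimension $d-1$ has a *centerpoint* in its convex hull. Every closed half-space containing that point contains at least a $1/d$ fraction of the multiset [19].

Put $\beta=K^{-2}$ and $\omega=K^{-3}$. Work in $\mathbb R^{d+1}$, identify $h$ with $(h,0)$, and let $m(x)$ be the last coordinate of $x$. A *generator with index $u$* is a vector $(v_u+\xi,1)$ with $\xi\in2D$. Let $\mathcal C(A)$ be the convex cone spanned by $h$ and the generators with indices in $A$. With $\rho_0=(t,1)$, define for $0\le k<K$

$$O_k(A)=\{x:\ x\in\mathcal C(A),\ \ \rho_0-x\in\mathcal C(A),\ \ m(x)\le\delta^k\}.$$

*Step 1 (Volume Bounds):* These sets are convex, compact, increasing in $A$, and contained in $[-N-3,N+3]^{d+1}$. If $|U\setminus A|\le Q$, then (2) gives $(t+\xi,1)\in\mathcal C(A)$ for all $\xi\in D$. Therefore

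$$\{a(t+\xi,1):\ 0\le a\le\delta^k/2,\ \xi\in D\}\subseteq O_k(A). \tag{10}$$

Indeed, $\rho_0-a(t+\xi,1)=(1-a)(t-\frac a{1-a}\xi,\,1)$ and $a\le1/2$. All volumes thus lie between $N^{-O(1)}$ and $N^{O(1)}$. Consequently $\sum_k\log_2\operatorname{vol}O_k(A)$ stays in an interval of length $O(K^2)$ that does not depend on $Q$.

*Step 2 (Pruning):* Start with $A=U$. Put $B_k=O_k(A)-O_k(A)$, a symmetric convex body. By (10), it contains $\delta^kD\times\{0\}$.

Call $u\in A$ *$k$-usable* if some generator $g$ with index $u$ has $\frac12w_kg\in O_k(A)$. Since $\alpha\le1/2$, any two $k$-usable indices satisfy $w_k(v_u-v_{u'},0)\in4B_k$. A packing argument splits the $k$-usable indices into $O(\omega^{-d})$ *cells*, within each of which

$$w_k(v_u-v_{u'},0)\in\omega B_k. \tag{11}$$

Obtain $A'$ by deleting every index that lies, for some $k$, in a cell with fewer than $dK$ members. This deletes $O(K^{3d+2})$ indices. Stop if $\operatorname{vol}O_k(A')\ge\frac12\operatorname{vol}O_k(A)$ for all $k$. Otherwise replace $A$ by $A'$ and repeat.

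Each repetition lowers the sum in Step 1 by at least one. Choose $Q=O(K^{3d+4})$ large enough to cover all deletions in the resulting $O(K^2)$ passes. Then Step 1 applies throughout, and the procedure stops.

Fix $A$, $A'$, the bodies $B_k$, and the cells of the last pass. Write $\mathcal C=\mathcal C(A)$ and $\mathcal C'=\mathcal C(A')$.

*Step 3 (Reserves and Substitutes):* In any direction, the volume of a convex body in $\mathbb R^{d+1}$ is at most its width times its largest perpendicular section. It is at least $1/(d+1)$ times that product. Hence every width of $O_k(A')$ is at least $1/(2d+2)$ times the corresponding width of $O_k(A)$.

Let $o_k$ be the centroid of $O_k(A')$. The centroid inequality gives, with $c=1/(2(d+1)(d+2))$,

$$o_k+cB_k\subseteq O_k(A')\subseteq\mathcal C'. \tag{12}$$

We set aside $\beta o_k$ to absorb the substitution error at position $k$. Put $P_k=\beta\sum_{j=k}^{K-1}o_j$, so that $m(P_k)\le\beta\delta^k/\alpha$. We will choose generators $g^{(0)},g^{(1)},\dots$ with distinct indices in $A$, and set

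$$\rho_k=\rho_0-\sum_{j<k}w_jg^{(j)},\qquad\text{so that}\quad m(\rho_k)=\delta^k.$$

For as long as possible we maintain

$$\rho_k-P_k\in\mathcal C'. \tag{13}$$

This holds at $k=0$, because $\rho_0-P_0=(1-\beta K)\rho_0+\beta\sum_j(\rho_0-o_j)$.

Suppose a generator $g=(v_u+\xi,1)$ with $u\in A'$ satisfies $\rho_k-\frac12w_kg\in\mathcal C'$. Since $\rho_0-\rho_k\in\mathcal C$, the index $u$ is $k$-usable. It survived the pruning, so its cell has at least $dK$ members $u'$. We call the generators $g'=(v_{u'}+\xi,1)$ the *substitutes* of $g$. By (11), $w_k(g'-g)\in\omega B_k$.

*Step 4 (A Regular Position):* Assume (13) for some $k<K$, and put

$$x=\rho_k-P_k+\tfrac\beta2o_k\in\mathcal C'.$$

Then $m(x)\ge\delta^k(1-\beta/\alpha)>0$. The point $x/m(x)$ lies on or above a lower facet of the full-dimensional polytope $\operatorname{conv}\{v_u:u\in A'\}+2D$, with $h$ pointing upward. Triangulating that facet gives generators $g_1,\dots,g_d$ of $\mathcal C'$ such that $h,g_1,\dots,g_d$ is a basis in which $x$ has nonnegative coordinates.

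Denote the coordinate functionals by $\lambda_0,\lambda_1,\dots,\lambda_d$. Then $\sum_{i\ge1}\lambda_i=m$. Because the facet is a lower one, $\lambda_0\ge0$ on $\mathcal C'$.

Call position $k$ *regular* if

$$x+b-w_kg_i\in\mathcal C'\quad\text{for some }i\ge1\text{ and some }b\in\tfrac{c\beta}4B_k.$$

In that case, add $\frac\beta4o_k-b$, which lies in $\mathcal C'$ by (12). This gives

$$\rho_k-P_{k+1}-\tfrac\beta4o_k-w_kg_i\in\mathcal C'.$$

Hence $g_i$ has substitutes. Choose one with an unused index as $g^{(k)}$. For large $N$ we have $\omega\le c\beta/4$, so (12) gives

$$\tfrac\beta4o_k-w_k(g^{(k)}-g_i)\in\mathcal C'.$$

Adding the last two displays proves (13) for $k+1$. If every position is regular, then $\rho_K\in\mathcal C'$ and we go to Step 7.

*Step 5 (The First Irregular Position):* Let $k$ be the first irregular position, and keep its basis fixed from now on. Taking $b=0$ shows that $\lambda_i(x)<w_k\le\delta^k/d$ for all $i\ge1$. These coordinates sum to $m(x)$, so

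$$\delta^k(1/d-\beta/\alpha)\le\lambda_i(x)<\delta^k/d. \tag{14}$$

We claim that

$$|\lambda_i(b)|=O(\delta^k)\qquad\text{for all }b\in B_k\text{ and }i\ge1. \tag{15}$$

Suppose some $b\in\frac{c\beta}4B_k$ had $\max_{i\ge1}|\lambda_i(b)|\ge d\beta\delta^k/\alpha$. Shrink $b$ until equality holds, and choose its sign so that $\lambda_0(b)\ge0$. Since $|\sum_{i\ge1}\lambda_i(b)|=|m(b)|\le\beta\delta^k$, some $i\ge1$ has

$$\lambda_i(b)\ge\frac{(d/\alpha-1)\beta\delta^k}{d-1}\ge\frac{\beta\delta^k}\alpha.$$

By (14), all coordinates of $x+b-w_kg_i$ are then nonnegative for large $N$. This contradicts irregularity, so (15) holds with constant $4d/(c\alpha)$.

For $j\ge k$ we have $o_j\in O_k(A)\subseteq B_k$. Thus $\rho_k-x\in\beta KB_k$, and (14) and (15) give

$$\lambda_i(\rho_k)=\delta^k(1/d+O(1/K)),\qquad i\ge1. \tag{16}$$

Also $\rho_k-x\in\mathcal C'$ and $\lambda_i(x)\ge w_k/2$. So every $g_i$ has a family $\mathcal G_i$ of at least $dK$ substitutes. We fill all remaining positions from these families.

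Any such choice keeps $\lambda_0$ nonnegative. To see this, let $\Lambda=\max_{B_k}\lambda_0$. By (12) and (13), $\lambda_0(\rho_k)\ge\beta\lambda_0(o_k)\ge c\beta\Lambda$. Each substitute $g$ has $\lambda_0(g)\le\omega\Lambda/w_k$, and the remaining weights sum to at most $\delta^k$. Hence

$$\lambda_0(\rho_K)\ge(c\beta-\omega/\alpha)\Lambda\ge0. \tag{17}$$

*Step 6 (Finishing Inside One Simplex):* Write $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^d$. By (15), the multiset $\boldsymbol\lambda(\mathcal G_i)$ lies within $O(\omega)$ of $\mathbf e_i$, in the hyperplane with coordinate sum one.

Let $J=I+O(\omega)$ be the matrix whose $i$th column is a centerpoint of this multiset, and put $\mu=J^{-1}\boldsymbol\lambda$. Then $\sum_j\mu_j=m$, and $\mu(g)=\mathbf e_i+O(\omega)$ for $g\in\mathcal G_i$. For every $i$ and $j$, at least $K$ members $g\in\mathcal G_i$ satisfy

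$$\mu_j(g)\le(\mathbf e_i)_j. \tag{18}$$

For $n=k,\dots,K$, we maintain two properties of $p=\mu(\rho_n)/\delta^n$:

- $p$ is a probability vector.
- Any two distinct coordinates of $p$ sum to at least $d^{-2}$.

By (16), both hold at $n=k$. Given $p$ at a position $n<K$, let $p_i$ be a largest coordinate and put $q=p-\alpha\mathbf e_i$. Then $q\ge0$, since $p_i\ge1/d\ge\alpha$.

For $j\ne i$, the inequality $p_i\ge(1-p_j)/(d-1)$ gives

$$q_i+q_j\ge\frac1{d-1}-\frac1d\ge d^{-2}.$$

So all pair sums of $q$ are at least $d^{-2}$. Now let $q_j$ be a smallest coordinate. Every other coordinate is at least $1/(2d^2)$.

Choose $g^{(n)}\in\mathcal G_i$ satisfying (18) for this $j$ and having an unused index. This is possible because fewer than $K$ indices have been used. The next vector $p'$ obeys

$$\delta p'=p-\alpha\mu(g^{(n)})=q+O(\omega),\qquad\delta p'_j\ge q_j\ge0.$$

For large $N$ its other coordinates are positive, and its pair sums are at least $(d^{-2}-O(\omega))/\delta\ge d^{-2}$. Both properties are preserved. At the end, $\boldsymbol\lambda(\rho_K)=J\mu(\rho_K)=O(\delta^K)$.

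*Step 7 (Conclusion):* By Step 4, or by (17) and Step 6, $\rho_K$ is a nonnegative multiple of $h$ plus a vector of norm $O(N\delta^K)=O(N^{-2})$. The perturbations $\xi$ in the chosen generators contribute an element of $2D$. Since $\tau\ge1/N$, for large $N$ we obtain

$$t-\sum_{k<K}w_kv_{u_k}\in\tfrac52D+H.\qquad∎$$

## REFERENCES

[1] The FSLog article on federated split learning for syslog fault diagnosis, *IEEE Internet Things J.*, 2026. Code: github.com/IoT1220/FSLog.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] H. Yu, S. Yang, and S. Zhu, "Parallel restarted SGD with faster convergence and less communication," *AAAI*, 2019.

[4] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[5] K. Khan, "ORDERS: An empirical study of norm-rank aggregation for personalized federated learning," arXiv:2610.10361, 2026.

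[6] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," *NeurIPS*, 2022.

[7] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, 2020.

[8] J. Wu, W. Huang, J. Huang, and T. Zhang, "Error compensated quantized SGD and its applications to large-scale distributed optimization," *ICML*, 2018.

[9] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, 1977.

[10] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *ICML*, 2020.

[11] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, 1980.

[12] OpenAI, "The Euclidean Steinitz–Bergström theorem," preprint, github.com/openai/math, 2026.

[13] D. Broomhead, J. Montaldi, and N. Sidorov, "Golden gaskets: Variations on the Sierpiński sieve," *Nonlinearity*, 2004.

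[14] N. Sidorov, "Combinatorics of linear iterated function systems with overlaps," arXiv:math/0703607, 2007.

[15] S. Sorin, "On repeated games with complete information," *Math. Oper. Res.*, 1986.

[16] D. Fudenberg and E. Maskin, "On the dispensability of public randomization in discounted repeated games," *J. Econ. Theory*, 1991.

[17] A. M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. of Math.*, 1952.

[18] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, 2004.

[19] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, 1946.
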